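\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\eps}{\epsilon}
\newcommand{\given}{\,\vert\,}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bmid}{\mathbf{m}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\btau}{\boldsymbol{\tau}}
\newcommand{\blambda}{\boldsymbol{\lambda}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\begin{center}
{\Large\bf How Much Can Prior Predictive Truncation Preserve? Lower Bounds over All Priors for Differentially Private Synthetic Counts}
\end{center}
\begin{center}
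Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent\textsc{Summary.}
Prior predictive truncation confines synthetic death counts to public bounds so that a private Poisson-gamma synthesizer can use a weaker prior. We ask how much more could be gained from other priors or other bounds. We consider every synthesizer that draws a table with the true total from a Poisson posterior predictive distribution, under any joint prior, restricted to an interval for each count. For any number of groups and events, pure $\eps$-differential privacy allows each expected synthetic count to vary by a factor of at most $e^{4\eps}$ over all datasets within the bounds. A companion inequality for rate ratios holds with the best possible constant, $e^{2\eps}$. For a fixed number of groups and growing counts, we find the exact budget needed to reproduce a given range of tables. If each count may differ from its prior expectation by a factor $c$, and at least two groups have expected share at most $1/(c+1)$, this budget is $2\log c$. Below it, the smallest worst-case error in a log rate ratio, among synthesizers whose bounds cover the range, is $2\log c-\eps$. A recalibrated gamma prior attains both values. As a consequence, the published privacy bound for a weak gamma prior is asymptotically optimal for two groups but invalid for many. We illustrate the failure on a table of the same size as the Pennsylvania cancer data, where a nominal $\eps=1$ gives a privacy loss above $1.27$.

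\section{Introduction}

Public mortality tables, such as those served by CDC WONDER, are used to find places and populations with unusual death rates. A synthetic replacement for these tables should therefore show a disparity when the confidential data contain one, especially a disparity that the agency did not expect. It should also carry a formal guarantee such as differential privacy \citep{dwork}.

One line of work seeks both properties from the posterior predictive distribution. \citet{onthemap} determined how strong a Dirichlet prior must be for multinomial synthetic counts to be private, and \citet{charest} studied the resulting bias. \citet{quick21} moved to a Poisson-gamma model that can use public population sizes and rates. \citet{quick22} then introduced \emph{prior predictive truncation}, which restricts each synthetic count to a plausible interval and reduces the stated prior requirement by orders of magnitude. Two further steps suggest themselves. One is to widen the intervals when large disparities are possible, as that paper recommends. The other is to replace the gamma prior by a lognormal or spatial one \citep{waller,quick24}.

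Existing theory does not say how far these steps can go. \citet{dimitrakakis}, \citet{wang} and \citet{zhou} analyze the release of one posterior draw, and \citet{das} show that such a draw from the Fay--Herriot model is never purely private. Negative results of this kind do not transfer to truncation, because a draw from a gamma posterior has infinite privacy loss while the truncated counts do not. \citet{menicucci} prove consistency for Dirichlet-type posterior predictive synthesizers, with privacy requiring a restriction on the number of released records. We know of no utility bound for truncated posterior predictive synthesis that holds for all priors.

In this paper we prove such bounds and show when they are attained. They rest on the exchangeability of the true and synthetic data, a familiar property that \citet{menicucci} emphasize as a benefit of Bayesian synthesis. Privacy limits the effect of moving one \emph{true} event, whatever the synthetic table. By symmetry, it also limits how the odds of moving one \emph{synthetic} event can depend on the entire true table. Section~\ref{sec:methods} turns this observation into finite-sample inequalities for data within the bounds, and then into exact answers for a fixed number of groups with large counts. Section~\ref{sec:analysis} gives numerical consequences, and Section~\ref{sec:disc} discusses what the results leave open. The longer proofs are in Appendix~\ref{app}.

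\section{Methods}\label{sec:methods}

\subsection{Notation and definitions}

There are $I\ge2$ groups and a public total of $N$ events. A \emph{dataset} is a vector of $I$ non-negative integers with sum $N$. We write $\be_i$ for the $i$th unit vector and $\bz!=\prod_i z_i!$. Two datasets are \emph{neighbors} if they have the form $\bw+\be_i$ and $\bw+\be_j$ with $i\ne j$. The \emph{privacy loss} of a mechanism $K(\bz\given\by)$ is the largest value of $\log\{K(\bz\given\by)/K(\bz\given\bx)\}$ over outputs $\bz$ and neighbors $\bx,\by$. The mechanism is $\eps$-differentially private if this loss is at most $\eps$.

Given public integer bounds $0\le L_i\le U_i$, let $S$ be the set of datasets with $L_i\le z_i\le U_i$ for all $i$, assumed non-empty. Throughout, a \emph{synthesizer} is a mechanism with output in $S$ such that, for some positive function $h$,
\begin{align}
K(\bz\given\by)=\frac{h(\by+\bz)}{\bz!\,C(\by)}\quad\text{for all }\by,\bz\in S,
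\qquad C(\by)=\sum_{\bz\in S}\frac{h(\by+\bz)}{\bz!}.\label{eq:class}
\end{align}
We assume nothing about the treatment of datasets outside $S$. The choice $L_i=0$, $U_i=N$ means no truncation.

To see why~\eqref{eq:class} is the relevant class, let $y_i\given\blambda\sim\text{Pois}(n_i\lambda_i)$ independently, and let $\Pi$ be any prior for $\blambda$ on $(0,\infty)^I$. The posterior predictive distribution conditioned on $\bz\in S$ has the form~\eqref{eq:class} with
\[
h(\bk)=\int\prod_i(n_i\lambda_i)^{k_i}e^{-2n_i\lambda_i}\,d\Pi(\blambda).
\]
One may instead draw $\blambda$ from the posterior and then draw Poisson counts conditioned on $S$. This only divides the integrand by $\Pr(\bz\in S\given\blambda)$. A multinomial likelihood with any prior on positive probability vectors gives $h(\bk)=\int\prod_i\theta_i^{k_i}d\Pi$. Hierarchical and spatial priors are thus included.

\subsection{The truncated Poisson-gamma mechanism}

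Take independent priors $\lambda_i\sim\text{Gamma}(a_i,b_i)$, with prior expected counts $\mu_i=n_ia_i/b_i$ summing to $N$. Conditioning the posterior predictive distribution on $S$ gives
\begin{align}
h(\bk)=\prod_i\Gamma(k_i+a_i)\,s_i^{k_i},\qquad s_i=\frac{\mu_i}{a_i+2\mu_i}.\label{eq:pg}
\end{align}
\citet{quick22} takes $L_i$ to be the $\alpha/2$ quantile of $\text{Pois}(\mu_i/c)$ and $U_i$ the $1-\alpha/2$ quantile of $\text{Pois}(c\mu_i)$, and clips each true count to $[L_i,U_i]$. By comparing group $i$ with the other groups pooled, that paper arrives at a criterion for $\eps$-differential privacy (its equation~14) that can be written as
\begin{align}
\nu_i\,\frac{U_i+L_i+a_i}{2L_i+a_i}\le e^{\eps}\ \text{ for all }i,\qquad
\nu_i=\frac{2N-2L_i-1+\sum_{j\ne i}a_j}{2N-U_i-L_i-1+\sum_{j\ne i}a_j}.\label{eq:crit}
\end{align}
We use it only when $U_i<N$, so that $\nu_i\ge1$. We refer to the main text of the 2021 arXiv version and take the mechanism to be the law~\eqref{eq:class}--\eqref{eq:pg}, which for $I=2$ is the law in its equations (10)--(11). We have not examined the sampler in its Web Appendix.

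\subsection{A ceiling for every prior}\label{sec:ceiling}

For $i\ne j$, call $\bw$ an \emph{$(i,j)$-base} if $\bw+\be_i$ and $\bw+\be_j$ both lie in $S$. Put
\[
\rho_{ij}(\bk)=\frac{h(\bk+\be_i)}{h(\bk+\be_j)},\qquad
\kappa_{ij}(\bw)=\frac{C(\bw+\be_i)}{C(\bw+\be_j)}.
\]
For a base $\bw$ and $\by,\bz\in S$, equation~\eqref{eq:class} gives
\begin{align}
\frac{K(\bz\given\bw+\be_i)}{K(\bz\given\bw+\be_j)}=\frac{\rho_{ij}(\bw+\bz)}{\kappa_{ij}(\bw)},
\qquad
\frac{K(\bw+\be_i\given\by)}{K(\bw+\be_j\given\by)}=\rho_{ij}(\bw+\by)\,\frac{w_j+1}{w_i+1}.\label{eq:two}
\end{align}
The first ratio measures privacy, and the second determines where the synthetic events go. The same function $\rho_{ij}$ controls both.

\begin{lem}\label{lem:swap}
For an $\eps$-differentially private synthesizer, any $(i,j)$-bases $\bw,\bw'$ and any $\bz\in S$,
\[
e^{-\eps}\kappa_{ij}(\bw)\le\rho_{ij}(\bw+\bz)\le e^{\eps}\kappa_{ij}(\bw)
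\qquad\text{and}\qquad
\kappa_{ij}(\bw)\le e^{2\eps}\kappa_{ij}(\bw').
\]
\end{lem}
\begin{proof}
The first claim is the first identity in~\eqref{eq:two}. Apply it twice to $\bk=\bw+\bw'+\be_i$, read first as $\bw$ plus the output $\bw'+\be_i$ and then as $\bw'$ plus the output $\bw+\be_i$. This gives $e^{-\eps}\kappa_{ij}(\bw)\le\rho_{ij}(\bk)\le e^{\eps}\kappa_{ij}(\bw')$.
\end{proof}

The bases $\bw$ and $\bw'$ may differ in thousands of events, yet the comparison costs only $2\eps$. Our first theorem carries this over to the synthetic counts.

\begin{thm}\label{thm:mean}
For every $\eps$-differentially private synthesizer, every group $i$ and all $\by,\by'\in S$,
\[
E[z_i\given\by]\le e^{4\eps}\,E[z_i\given\by'].
\]
\end{thm}

Summing over $i$ gives the same bound for any subtotal, such as all urban deaths. A general private mechanism is limited only by the factor $e^{t\eps}$, where $t$ is the number of events moved. Here the factor depends on neither $t$, $I$, $N$ nor the width of the bounds.

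Theorem~\ref{thm:mean} also explains the form of~\eqref{eq:crit}. Suppose a synthesizer acts like a prior worth $a$ events, in that $E[z_i\given\by]$ is proportional to $y_i+a$ at two datasets in $S$ with $y_i=L_i$ and $y_i=U_i$. Then
\[
a\ge\frac{U_i-L_i}{e^{4\eps}-1}-L_i .
\]
So the dependence on the width $U_i-L_i$ is not peculiar to the gamma family.

For disparities we can obtain the exact constant. Let $G$ and $H$ be disjoint non-empty sets of groups. Write $z_H=\sum_{j\in H}z_j$ and $z_G^\circ=\sum_{i\in G}z_i\ind\{z_i>L_i\}$. Call $\bw$ \emph{admissible} if $\bw+\be_k\in S$ for all $k\in G\cup H$, and for such $\bw$ define
\[
D_{GH}(\bw)=\min_{j\in H}E\left[\frac{z_G^\circ\,\ind\{z_j<U_j\}}{z_H+1}\;\middle|\;\by=\bw+\be_j\right].
\]
This is the expected synthetic ratio of $G$ to $H$, with two corrections at the bounds. They matter only when a count reaches a bound in the direction \emph{opposite} to an excess in $G$. When the lower bounds are zero, $z_G^\circ=z_G$.

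\begin{thm}\label{thm:ratio}
For every $\eps$-differentially private synthesizer and all admissible $\bw,\bw'$,
\[
D_{GH}(\bw)\,D_{HG}(\bw')\le e^{2\eps}.
\]
For each $\eps>0$, no smaller constant is valid for all synthesizers.
\end{thm}

Public denominators cancel in this product. In the sense measured by $D$, no synthesizer can show both an $R$-fold excess and an $R$-fold deficit for the same comparison if $R>e^{\eps}$.

\subsection{The exact budget for large counts}\label{sec:large}

We now fix $I$ and let $N\to\infty$. The prior and the bounds may change arbitrarily with $N$, and $\eps_N$ denotes the privacy loss. For positive vectors let
\[
d(\bp,\bq)=\max_{i,j}\log\frac{p_i\,q_j}{p_j\,q_i},
\]
with $d=\infty$ if an entry is zero. This is Hilbert's projective metric. It ignores scale, and it equals the largest error in a log rate ratio when one table replaces the other.

A \emph{window} is a set of share vectors
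\[
A=\Big\{\bp:\ \sum_ip_i=1,\ \ \ell_i\le p_i\le u_i\ \text{for all }i\Big\},
\]
where $0<\ell_i<u_i$ and $\sum_i\ell_i<1<\sum_iu_i$. The subset $A^\circ$ on which all the inequalities are strict is dense in $A$. The bounds \emph{cover} $A$ if $\limsup L_i/N<p_i<\liminf U_i/N$ for all $\bp\in A^\circ$ and all $i$. They \emph{converge to} $A$ if $L_i/N\to\ell_i$ and $U_i/N\to u_i$.

A sequence of synthesizers has \emph{distortion at most $\eta$} on $A$ if $\Pr\{d(\bz,\bp)>\eta'\given\by\}\to0$ whenever $\eta'>\eta$ and $\by/N\to\bp\in A^\circ$. It is \emph{consistent} on $A$ if this holds with $\eta=0$.

For example, let $\mu_i=N\pi_i$ for a positive share vector $\bpi$, and fix $\alpha$ and $c>1$. The Poisson quantile bounds then converge to the window $A_c$ with $\ell_i=\pi_i/c$ and $u_i=c\pi_i$. For this window we will use the condition
\begin{align}
\pi_i\le1/(c+1)\quad\text{for at least two groups.}\label{eq:small}
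\end{align}

Our constructions replace a dataset outside $S$ by one inside $S$, using a fixed rule that sends neighbors to neighbors or to the same point (Lemma~\ref{lem:seat}). We call this \emph{projection}. The lower bounds do not require it.

\begin{thm}\label{thm:budget}
For a window $A$, let
\[
\eps^*(A)=\max_{\bp,\bq\in A}d\Big(\bp,\ \frac{\bp+\bq}{2}\Big).
\]
\begin{enumerate}
\item[(a)] Every sequence of synthesizers that is consistent on $A$ has $\liminf\eps_N\ge\eps^*(A)$, whatever its priors and bounds.
\item[(b)] The Poisson-gamma mechanism with projection, $\mu_i=N\pi_i$ for some $\bpi\in A$, $a_i=o(N)$, and bounds converging to $A$ is consistent on $A$ and has $\eps_N\to\eps^*(A)$.
\item[(c)] Under~\eqref{eq:small}, $\eps^*(A_c)=2\log c$.
\end{enumerate}
\end{thm}

The midpoint appears because $h$ sees the true and synthetic tables only through their sum. When the budget is too small for consistency, the gamma prior remains the best choice.

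\begin{thm}\label{thm:minimax}
Assume~\eqref{eq:small} and fix $\eps>0$. Among sequences of synthesizers whose bounds cover $A_c$ and which have $\limsup\eps_N\le\eps$, the smallest distortion on $A_c$ is
\[
\max\{2\log c-\eps,\ 0\}.
\]
It is attained by the Poisson-gamma mechanism with projection, $\mu_i=N\pi_i$, bounds converging to $A_c$, and
\begin{align}
a_i=\max\left\{\frac{U_i-L_i}{e^{\eps}-1}-L_i,\ 1\right\}.\label{eq:best}
\end{align}
\end{thm}

Theorem~\ref{thm:budget} also measures what truncation gains over a well-chosen prior alone. The first statement below uses the standard device of restricting the prior's support \citep{dimitrakakis,wang}.

\begin{cor}\label{cor:half}
For every window $A$, some sequence of untruncated synthesizers is consistent on $A$ with $\eps_N\le2\eps^*(A)$. If~\eqref{eq:small} holds and $c^2\le2$, then every untruncated sequence that is consistent on $A_c$ has $\liminf\eps_N\ge2\eps^*(A_c)$.
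\end{cor}

Thus truncation can halve the budget needed for consistency, and it can never do more. Finally, we compare the optimal budget with the criterion~\eqref{eq:crit}.

\begin{cor}\label{cor:crit}
Consider the Poisson-gamma mechanism with all $a_i=1$.
\begin{enumerate}
\item[(a)] Let $I=2$, and let the bounds converge to a window $A=\{\ell\le p_1\le u\}$ with $\ell_1=\ell$, $u_1=u$ and $\ell+u\le1$. The left side of~\eqref{eq:crit} for $i=1$ converges to $\exp\{\eps^*(A)\}$.
\item[(b)] Let $e^{\eps}<c^2<2e^{\eps}-1$, let $\mu_i=N/I$, and use the Poisson quantile bounds with fixed $\alpha$. For every sufficiently large $I$, criterion~\eqref{eq:crit} holds for all large $N$, but $\liminf\eps_N\ge2\log c>\eps$.
\end{enumerate}
\end{cor}

For two groups, then, no prior can give consistency at a smaller budget than the one computed by \citet{quick22}. For many groups the criterion promises more than any prior can deliver. Comparing~\eqref{eq:best} with~\eqref{eq:crit} locates the difference: in this regime the prior requirement may be reduced by $L_i$, whereas~\eqref{eq:crit} reduces it by $2L_i$.

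\section{Illustrative Analysis}\label{sec:analysis}

\subsection{Budgets and disparities}

The Pennsylvania study of \citet{quick22} uses budgets from $0.01$ to $4$. At $\eps=0.01$, Theorem~\ref{thm:mean} shows that no prior lets an expected synthetic subtotal change by more than $4.1\%$ across the datasets within the bounds.

Now take $\eps=1$, with large counts and~\eqref{eq:small}. Consistency is possible up to $c=e^{1/2}\approx1.65$. With many equal groups, criterion~\eqref{eq:crit} permits a weak prior up to $c\approx2.11$, where the limiting loss is at least about $1.49$. An agency that expects large disparities might widen the bounds to $c=3$. Theorem~\ref{thm:minimax} then shows that, for every prior, some rate ratio in the window is distorted by a factor of at least $9/e\approx3.3$. In contrast, adding Laplace noise of scale $2/\eps$ to each count \citep{dwork} and rounding to a nearest dataset is consistent on every window at every budget.

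\subsection{A table of the size of the Pennsylvania data}

Corollary~\ref{cor:crit} is asymptotic, but the criterion also fails with the settings of the Pennsylvania study: $I=47{,}034$, $N=26{,}116$, $\alpha=1/I$, $c=1$ and $\eps=1$. Take $5{,}223$ \emph{common} groups with $\mu_k=5$ and $41{,}811$ \emph{rare} groups with $\mu_k=1/41{,}811$. The quantile bounds are $[0,17]$ and $[0,1]$, respectively. The shapes $a_k=10$ and $a_k=0.59$ satisfy~\eqref{eq:crit}, since $27/10$ and $1.59/0.59$ are at most $2.7$ and every $\nu_k<1.001$.

Let $\bw$ have five events in each common group and none elsewhere, so that its total is $N-1$. Let $\bar z_{\rm c}$ and $\bar z_{\rm r}$ be the means of a common and a rare count under the law on $S$ proportional to $h(\bw+\bz)/\bz!$. For $i$ rare and $j$ common, \eqref{eq:pg} and~\eqref{eq:two} give
\begin{align}
\frac{K(\bz\given\bw+\be_i)}{K(\bz\given\bw+\be_j)}=\frac{z_i+0.59}{\bar z_{\rm r}+0.59}\cdot\frac{\bar z_{\rm c}+15}{z_j+15}.\label{eq:pa}
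\end{align}
Under the same law, pairing each table with the one obtained by moving an event from $i$ to a common group $k$ gives
\[
\tfrac14\,E\big[z_i(z_k+15)\ind\{z_k<17\}\big]=0.59\,s_i\,E\big[z_k\ind\{z_i=0\}\big]\le\mu_i\,E[z_k].
\]
At least $3{,}687$ common groups are below $17$ in any dataset. Summing over $k$ therefore yields $\frac{15}{4}\cdot3{,}687\,\bar z_{\rm r}\le N\mu_i$, so $\bar z_{\rm r}<5\times10^{-5}$. The counts sum to $N$, so $\bar z_{\rm c}>4.999$. At $z_i=1$ and $z_j=0$, the ratio~\eqref{eq:pa} exceeds $3.59$, and the privacy loss exceeds $1.27$.

The damage is limited to a factor of two. After clipping, two neighbors differ by at most one unit in each of at most two coordinates. Each unit contributes to the likelihood ratio a factor $(z_k+y_k+a_k)^{\pm1}$ with $y_k\ge L_k$. Under~\eqref{eq:crit}, this varies over $S$ by a factor of at most $e^{\eps}$. The likelihood ratio takes values both at most and at least one, so the loss is at most $2\eps$. Applying~\eqref{eq:crit} at $\eps/2$ is therefore safe.

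\section{Discussion}\label{sec:disc}

Within the class~\eqref{eq:class}, the privacy budget caps the size of the disparities that can be shown, and more data do not raise the cap. For a fixed number of large counts, a suitably calibrated truncated Poisson-gamma mechanism reaches it. In that regime, neither a spatial prior nor wider bounds can reduce the worst-case distortion. This also answers, for large counts, the question raised by \citet{quick22} of how the method compares with noise addition: outside the windows with $\eps^*(A)\le\eps$, noise addition is consistent and no synthesizer of the form~\eqref{eq:class} is.

The results have limits. Theorems~\ref{thm:mean}, \ref{thm:ratio} and~\ref{thm:minimax} concern data within the bounds, which is the intended use of truncation. Theorems~\ref{thm:budget} and~\ref{thm:minimax} are asymptotic. They do not make~\eqref{eq:best} a finite-sample guarantee, and they do not show that independent gamma priors are optimal for sparse tables, where pooling may help. We also do not know the best constant in Theorem~\ref{thm:mean}; Appendix~\ref{app:large} shows that it lies between $2$ and $4$.

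Finally, the proofs use pure differential privacy and the symmetry between $\by$ and $\bz$. An agency that must reproduce larger disparities has to give up one of them. It could relax the privacy definition, release fewer synthetic events \citep{menicucci}, or downweight the likelihood \citep{wang,hu}.

\appendix
\section{Proofs}\label{app}

\subsection{Proof of Theorem~\ref{thm:mean}}

A finite sequence is \emph{log-concave} if its support is an interval of integers on which its successive ratios are non-increasing. Convolution preserves this property. The next lemma is a coupling form of the theorem of \citet{efron}.

\begin{lem}\label{lem:efron}
Let $X_1,\ldots,X_n$ be independent with finite log-concave mass functions, and let $t$ and $t+1$ be possible values of their sum. The conditional laws given these two values can be coupled so that the second vector is the first plus a unit vector.
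\end{lem}
\begin{proof}
The case $n=1$ is trivial. For $n=2$, the law of $X_1$ given $t$ is proportional to $f_1(x)f_2(t-x)$, and $f_2(t+1-x)/f_2(t-x)$ is non-decreasing in $x$. Hence $X_1$ increases stochastically when $t$ becomes $t+1$. So does $X_2$, which means that $X_1$ given $t+1$ is stochastically at most one plus $X_1$ given $t$. Under the quantile coupling, $X_1$ therefore rises by $0$ or $1$. For $n>2$, apply this to $X_1$ and $X_2+\cdots+X_n$. If the latter sum is unchanged, give its terms the same values in both vectors. Otherwise use induction.
\end{proof}

Fix $i$. For $j\ne i$, let $t_j$ be the minimum of $\rho_{ij}(\bw+\by)$ over all $(i,j)$-bases $\bw$ and all $\by\in S$, with $t_j=1$ if there is no base. By Lemma~\ref{lem:swap}, all these values lie in $[t_j,e^{4\eps}t_j]$. Define a law on $S$, not depending on the data, by
\[
Q(\bz)\propto\frac1{\bz!}\prod_{j\ne i}t_j^{-z_j}.
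\]
Fix $\by\in S$ and put $F(\bz)=K(\bz\given\by)/Q(\bz)$. For every $j\ne i$ and every $(i,j)$-base $\bw$,
\begin{align}
\frac{F(\bw+\be_i)}{F(\bw+\be_j)}=\frac{\rho_{ij}(\bw+\by)}{t_j}\in[1,e^{4\eps}].\label{eq:F}
\end{align}

Let $\phi$ be the law of $z_i$ under $Q$. Its support is an interval $[k_0,k_1]$, on which $\phi(k)\propto T(N-k)/k!$. Here $T$ is the convolution, over $j\ne i$, of the log-concave sequences $t_j^{-x}\ind\{L_j\le x\le U_j\}/x!$. By Lemma~\ref{lem:efron}, the laws $Q(\cdot\given z_i=k+1)$ and $Q(\cdot\given z_i=k)$ can be coupled as $\bw+\be_i$ and $\bw+\be_j$, with $\bw$ and $j$ random. So by~\eqref{eq:F}, the function $g(k)=E_Q[F\given z_i=k]$ satisfies
\[
g(k)\le g(k+1)\le e^{4\eps}g(k),\qquad k_0\le k<k_1 .
\]
The law of $z_i$ given $\by$ is $\phi g$. Let $M(s)$ be the mean of the law $\phi_s(k)\propto\phi(k)e^{sk}$. Since $g$ is non-decreasing and $g(k)e^{-4\eps k}$ is non-increasing,
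\begin{align}
M(0)\le E[z_i\given\by]\le M(4\eps).\label{eq:sandwich}
\end{align}

Now $M'(s)$ is the variance of $X\sim\phi_s$. This variance is at most the mean, a known property of ultra log-concave laws \citep[see][]{johnson} that we verify here. The function $r(k)=(k+1)\phi_s(k+1)/\phi_s(k)$ equals $e^sT(N-k-1)/T(N-k)$ for $k<k_1$ and is zero at $k_1$, so it is non-increasing. Hence $E[Xr(X)]\le E[X]\,E[r(X)]$. Writing $M=M(s)$, this reads
\[
E[X(X-1)]-k_0(k_0-1)\phi_s(k_0)\le M\{M-k_0\phi_s(k_0)\}.
\]
As $M\ge k_0$, we get $E[X(X-1)]\le M^2$, that is, $M'(s)\le M(s)$. Thus $M(4\eps)\le e^{4\eps}M(0)$. Applying~\eqref{eq:sandwich} to both $\by$ and $\by'$ completes the proof.\qed

\subsection{Proof of the inequality in Theorem~\ref{thm:ratio}}

Write $C_G(\bw)=\sum_{i\in G}C(\bw+\be_i)$, and similarly for $H$. For $i\in G$,
\[
C(\bw+\be_i)\ge\sum_{\bx\in S}\ \sum_{j\in H:\ \bx+\be_i-\be_j\in S}\frac{x_j}{x_H}\,\frac{h(\bw+\be_i+\bx)}{\bx!},
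\]
because the weights $x_j/x_H$ sum to at most one. Substitute $\bz=\bx+\be_i-\be_j$. Then $\bw+\be_i+\bx=\bw+\be_j+\bz$, $x_j/\bx!=z_i/\bz!$ and $x_H=z_H+1$. For $\bz\in S$, we have $\bx\in S$ exactly when $z_i>L_i$ and $z_j<U_j$. The right side therefore equals
\[
\sum_{j\in H}C(\bw+\be_j)\,E\left[\frac{z_i\ind\{z_i>L_i\}\ind\{z_j<U_j\}}{z_H+1}\;\middle|\;\bw+\be_j\right].
\]
Summing over $i\in G$ gives
\begin{align}
D_{GH}(\bw)\le C_G(\bw)/C_H(\bw).\label{eq:DC}
\end{align}
Likewise $D_{HG}(\bw')\le C_H(\bw')/C_G(\bw')$. By Lemma~\ref{lem:swap}, for $i\in G$ and $j\in H$,
\[
C(\bw+\be_i)\,C(\bw'+\be_j)\le e^{2\eps}\,C(\bw+\be_j)\,C(\bw'+\be_i).
\]
Summing over $i$ and $j$ gives $C_G(\bw)C_H(\bw')\le e^{2\eps}C_H(\bw)C_G(\bw')$, and the inequality follows. Sharpness is proved at the end of Appendix~\ref{app:large}.\qed

\subsection{The Poisson-gamma mechanism for large counts}

\begin{lem}\label{lem:seat}
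There is a map from all datasets to $S$ that fixes $S$ and sends neighbors to equal or neighboring datasets.
\end{lem}
\begin{proof}
Give group $k$ the seats $(k,t)$ for $L_k<t\le U_k$, and call a seat filled if $t\le y_k$. Rank the filled seats above the empty ones, breaking ties by a fixed order. Select the top $n=N-\sum_kL_k$ seats, and assign to group $k$ the count $L_k$ plus its number of selected seats. The result lies in $S$, and it equals $\by$ when $\by\in S$.

Moving one event fills at most one seat and then empties at most one. Filling changes the selection only if the filled seat enters it, and then the displaced seat has rank $n+1$. Emptying changes the selection only if the emptied seat leaves it, and then the seat of rank $n+1$ enters. The net change is at most one exchange.
\end{proof}

\begin{lem}\label{lem:pg}
Let $\bpi\in A$, $\gamma\ge0$, $\mu_i=N\pi_i$ and $a_i/N\to\gamma\pi_i$, and let the bounds converge to $A$. For the Poisson-gamma mechanism:
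\begin{enumerate}
\item[(a)] if $\by\in S$ and $\by/N\to\bp$, then $\bz/N\to(\bp+\gamma\bpi)/(1+\gamma)$ in probability;
\item[(b)] with projection, $\eps_N\to\max_{\bp,\bq\in A}d(\bp+\gamma\bpi,\ \bp+\bq+\gamma\bpi)$.
\end{enumerate}
\end{lem}
\begin{proof}
(a) Put $\btau=\bp+\gamma\bpi$. Every $s_i$ tends to $1/(2+\gamma)$, and on $S$ every $z_i/N$ is eventually bounded away from zero. By Stirling's formula, uniformly over $\bz\in S$,
\[
\log K(\bz\given\by)=N\Phi(\bz/N)+\text{const}_N+o(N),\qquad
\Phi(\bq)=\sum_i\{(\tau_i+q_i)\log(\tau_i+q_i)-q_i\log q_i\}.
\]
The function $\Phi$ is strictly concave, and its partial derivatives $\log(1+\tau_i/q_i)$ are all equal at $\bq=\btau/(1+\gamma)$. This point is therefore its unique maximizer among share vectors. The point lies in $A$ by convexity, so it is a limit of points of $S/N$. Since $|S|\le(N+1)^I$, the claim follows.

(b) By Lemma~\ref{lem:seat} and~\eqref{eq:two}, $\eps_N$ is the maximum of $\log\{\rho_{ij}(\bw+\bz)/\kappa_{ij}(\bw)\}$ over $i\ne j$, bases $\bw$ and $\bz\in S$. Here
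\[
\rho_{ij}(\bw+\bz)=\frac{s_i(w_i+z_i+a_i)}{s_j(w_j+z_j+a_j)},\qquad
\kappa_{ij}(\bw)=E[\rho_{ij}(\bw+\bz)\given\bw+\be_j].
\]
Suppose $\bw/N\to\bp$ and $\bz/N\to\bq$ along a subsequence. Then $\bp,\bq\in A$ and $\rho_{ij}(\bw+\bz)\to(\tau_i+q_i)/(\tau_j+q_j)$. By (a) and bounded convergence, $\kappa_{ij}(\bw)\to\tau_i/\tau_j$. Compactness now gives the upper bound on $\limsup\eps_N$. Every pair $\bp,\bq\in A^\circ$ arises as a limit along the full sequence, which gives the matching lower bound.
\end{proof}

Under~\eqref{eq:small}, label the two small groups $1$ and $2$. Then $A_c$ contains a point $\bp^+$ with $p_1^+=c\pi_1$ and $p_2^+=\pi_2/c$. Indeed, the remaining mass $1-c\pi_1-\pi_2/c$ is at least $(1-\pi_1-\pi_2)/c$ because $\pi_1\le1/(c+1)$, and at most $c(1-\pi_1-\pi_2)$ because $\pi_2\le c/(c+1)$. Similarly, $A_c$ contains a point $\bp^-$ with $p_1^-=\pi_1/c$ and $p_2^-=c\pi_2$.

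For $\bp,\bq\in A_c$ and $\btau=\bp+\gamma\bpi$,
\[
\frac{1+q_i/\tau_i}{1+q_j/\tau_j}\le\frac{1+c/(c^{-1}+\gamma)}{1+c^{-1}/(c+\gamma)}=\frac{c+\gamma}{c^{-1}+\gamma},
\]
with equality for $\bp=\bp^-$, $\bq=\bp^+$ and $(i,j)=(1,2)$. So under~\eqref{eq:small},
\begin{align}
\max_{\bp,\bq\in A_c}d(\bp+\gamma\bpi,\ \bp+\bq+\gamma\bpi)=\log\frac{c+\gamma}{c^{-1}+\gamma}.\label{eq:loss}
\end{align}

\subsection{Proofs for Section~\ref{sec:large}, and sharpness}\label{app:large}

\begin{lem}\label{lem:mid}
Let a sequence of synthesizers be consistent on $A$. Then its bounds cover $A$. Moreover, suppose $\bp,\bmid\in A^\circ$ and $\bq=2\bmid-\bp$ satisfies $\limsup L_k/N<q_k<\liminf U_k/N$ for all $k$. Then $\liminf\eps_N\ge d(\bp,\bmid)$.
\end{lem}
\begin{proof}
Any point of $A^\circ$ can be moved slightly along $\pm(\be_i-\be_j)$ without leaving $A^\circ$. By consistency, $S/N$ contains points converging to each moved point. Hence the bounds cover $A$.

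Fix $i\ne j$, and take datasets with $\by/N\to\bmid$. For large $N$ they lie in $S$. By consistency, there is a sequence $\delta_N\to0$ such that $\|\bz/N-\bmid\|_\infty\le\delta_N$ with probability tending to one. Let $V$ be the set of vectors $\bz-\be_i$ for these $\bz\in S$. For large $N$, all members of $V$ are $(i,j)$-bases. We have
\[
\sum_{\bv\in V}K(\bv+\be_i\given\by)\to1,\qquad\sum_{\bv\in V}K(\bv+\be_j\given\by)\le1 .
\]
So some $\bv\in V$ has $K(\bv+\be_i\given\by)/K(\bv+\be_j\given\by)\ge1-o(1)$. By the second identity in~\eqref{eq:two},
\[
\rho_{ij}(\bv+\by)\ge m_i/m_j-o(1).
\]

Next choose $(i,j)$-bases $\bw$ with $\bw/N\to\bp$, and put $\bz'=\bv+\by-\bw$. This vector has sum $N$ and $\bz'/N\to\bq$, so $\bz'\in S$ for large $N$. Lemma~\ref{lem:swap} gives
\[
\rho_{ij}(\bv+\by)=\rho_{ij}(\bw+\bz')\le e^{\eps_N}\kappa_{ij}(\bw).
\]
Finally, apply~\eqref{eq:DC} with $G=\{j\}$ and $H=\{i\}$. By consistency at $\bp$, the non-negative variable in the definition of $D_{GH}(\bw)$ tends to $p_j/p_i$ in probability. Hence $1/\kappa_{ij}(\bw)\ge p_j/p_i-o(1)$. Together these bounds give $e^{\eps_N}\ge m_ip_j/(m_jp_i)-o(1)$. Maximize over $i$ and $j$.
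\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:budget}]
For (a), apply Lemma~\ref{lem:mid} to $\bp,\bq\in A^\circ$ and $\bmid=(\bp+\bq)/2$, and use the continuity of $d$. Part (b) is Lemma~\ref{lem:pg} with $\gamma=0$, and part (c) is~\eqref{eq:loss} with $\gamma=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
Suppose the distortion is at most $\eta<2\log c-\eps$, and choose $\eta'$ strictly between these two numbers. Because the bounds cover $A_c$, and $A_c^\circ$ has points arbitrarily close to $\bp^-$, we have $\limsup L_1/N\le\pi_1/c$ and $\liminf U_2/N\ge c\pi_2$.

Take $\bp\in A_c^\circ$ near $\bp^+$, and $(1,2)$-bases with $\bw/N\to\bp$. Given $\bw+\be_2$, we have $d(\bz,\bp)\le\eta'$ with probability tending to one. Since $\bz/N$ and $\bp$ both sum to one, this event implies $e^{-\eta'}p_k\le z_k/N\le e^{\eta'}p_k$ for every $k$. As $\eta'<2\log c$, it also implies $z_1>L_1$ and $z_2<U_2$, provided $\bp$ is close enough to $\bp^+$ and $N$ is large. Therefore
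\[
D_{\{1\}\{2\}}(\bw)\ge e^{-\eta'}p_1/p_2-o(1).
\]
The same argument at $\bp'$ near $\bp^-$ gives $D_{\{2\}\{1\}}(\bw')\ge e^{-\eta'}p_2'/p_1'-o(1)$. Apply Theorem~\ref{thm:ratio}, let $N\to\infty$, and then let $\bp\to\bp^+$ and $\bp'\to\bp^-$. We obtain $e^{-2\eta'}c^4\le e^{2\eps}$, which contradicts the choice of $\eta'$.

For the construction, \eqref{eq:best} gives $a_i/N\to\gamma\pi_i$ with $\gamma=\max\{(c-e^{\eps}/c)/(e^{\eps}-1),0\}$. Then $(c+\gamma)/(c^{-1}+\gamma)=\min\{e^{\eps},c^2\}$, so Lemma~\ref{lem:pg}(b) and~\eqref{eq:loss} give $\lim\eps_N\le\eps$. The ratio $p_i/(p_i+\gamma\pi_i)$ is non-decreasing in $p_i/\pi_i\in[c^{-1},c]$. By Lemma~\ref{lem:pg}(a), the distortion is thus at most
\[
\max_{\bp\in A_c}d(\bp,\bp+\gamma\bpi)\le\log\left(c^2\,\frac{c^{-1}+\gamma}{c+\gamma}\right)=\max\{2\log c-\eps,0\}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:half}]
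Use a multinomial likelihood with the uniform prior on $A$. Both $\rho_{ij}$ and $\kappa_{ij}$ are weighted averages of $\theta_i/\theta_j$ over $A$. So $\eps_N\le\max_{\bp,\bq\in A}d(\bp,\bq)$, which is at most $2\eps^*(A)$ by the triangle inequality through the midpoint. If $\by/N\to\bp\in A^\circ$, the log-likelihood divided by $N$ converges uniformly on $A$ to $\sum_ip_i\log\theta_i$, whose unique maximizer is $\bp$. The posterior therefore concentrates at $\bp$, and so does $\bz/N$.

If $c^2\le2$ and $\bp,\bmid\in A_c^\circ$, then $2m_k>2\pi_k/c\ge c\pi_k>p_k$. Hence $2\bmid-\bp$ is a positive share vector, and Lemma~\ref{lem:mid} applies to every untruncated consistent sequence. Letting $\bp\to\bp^-$ and $\bmid\to\bp^+$ gives $\liminf\eps_N\ge4\log c$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:crit}]
(a) The ratio $(1+q_1/p_1)/(1+q_2/p_2)$ increases in $q_1$ and decreases in $p_1$. With $m=(\ell+u)/2$, it follows that $\eps^*(A)$ is the larger of $\operatorname{logit}m-\operatorname{logit}\ell$ and $\operatorname{logit}u-\operatorname{logit}m$. The derivative of the logit is symmetric about $1/2$ and increases away from $1/2$. Since $m\le1/2$, the first difference is the larger. Thus
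\begin{align}
\exp\{\eps^*(A)\}=\frac{2-2\ell}{2-\ell-u}\cdot\frac{\ell+u}{2\ell},\label{eq:I2}
\end{align}
which is the limit of the left side of~\eqref{eq:crit}.

(b) As $N\to\infty$, the left side of~\eqref{eq:crit} tends to
\[
\frac{2I-2/c}{2I-c-1/c}\cdot\frac{1+c^2}{2},
\]
which is below $e^{\eps}$ for large $I$. Condition~\eqref{eq:small} holds once $I\ge c+1$. The mechanism is consistent on $A_c$ by Lemma~\ref{lem:pg}(a), however it treats data outside $S$. Parts (a) and (c) of Theorem~\ref{thm:budget} give the claim.
\end{proof}

\noindent\emph{Sharpness of Theorem~\ref{thm:ratio}.} Take $1<c<e^{\eps/2}$ and $I\ge c+1$ equal groups. For large $N$, the mechanism of Theorem~\ref{thm:budget}(b) on $A_c$ is $\eps$-differentially private. By consistency at points near $\bp^+$ and $\bp^-$, the product $D_{\{1\}\{2\}}(\bw)D_{\{2\}\{1\}}(\bw')$ exceeds any number below $c^4$ for suitable $\bw,\bw'$ and large $N$. Let $c\uparrow e^{\eps/2}$.

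\medskip
\noindent\emph{The constant in Theorem~\ref{thm:mean}.} Take $I=2$ and $u=R\ell$ with $1<R<2e^{\eps}-1$. By~\eqref{eq:I2}, $\eps^*(A)<\eps$ when $\ell$ is small. For large $N$, the mechanism of Theorem~\ref{thm:budget}(b) is then $\eps$-differentially private, and $E[z_1\given\by]$ varies over $S$ by a factor tending to $R$. Since $\log(2e^{\eps}-1)/\eps\to2$ as $\eps\to0$, the constant $4$ cannot be replaced by any number below $2$.

\end{document}
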